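\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,times}

\newenvironment{proof}{\noindent {\em Proof}.\ }{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Least Degree of Convex Piecewise Polynomial Control Lyapunov
Functions for Saturated Integrator Chains and Magnetic Bearings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the least degree of a global piecewise polynomial control
Lyapunov function (CLF) with convex sublevel sets for a chain of $n\ge2$
integrators with bounded input. It is exactly $2^{n-1}$, whatever the number
and shape of the pieces. For a voltage-limited active magnetic bearing it is
six at every bias level, including zero. In both cases a single polynomial
with convex sublevel sets is never a CLF. For three integrators and
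polyhedral pieces, degree four is necessary even without convexity, so the
piecewise quartic CLF of Mazenc, de Queiroz, Malisoff, and Gao is optimal in
both classes. We illustrate the results with an explicit bearing CLF of
degree six.
\end{abstract}

\section{Introduction\label{intro}}

An active magnetic bearing (AMB) that runs at a low bias flux dissipates
little power, but its amplifiers are easily driven to their voltage limits.
For positive bias, a change of variables turns the switching-mode AMB model of
\cite{TA} into a chain of three integrators. Such chains can be globally
stabilized by bounded feedback, using nested saturations \cite{teel,SSY} or
forwarding \cite{MP96}. For robustness analysis and redesign, one also wants a
control Lyapunov function (CLF) that is valid on the whole state space and is
given by a simple formula.

Mazenc, de Queiroz, Malisoff, and Gao \cite{MQMG} found such a formula; see
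also \cite{MP00} for CLFs of more general feedforward systems. Their CLF for
the triple integrator is convex and piecewise quartic on polyhedra, and it
yields a piecewise polynomial CLF of degree eight for the AMB with positive
bias. The degree four comes from squaring an energy function of the double
integrator, and repeating this step doubles the degree at each new integrator.
It is natural to ask whether this can be avoided. Convex optimization can be
used to search for piecewise quadratic \cite{dai,queinnec} and piecewise
polynomial \cite{garulli} Lyapunov functions of saturated loops, and the cost
of the search grows quickly with the degree.

The lower bounds known to us concern other settings. Globally asymptotically
stable (GAS) polynomial vector fields need not have polynomial Lyapunov
functions \cite{AKP}. For switched linear systems, the required degree is
unbounded over suitable families \cite{MBC,AJ}. Recently, \cite{ZZG}
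constructed polynomial vector fields that require a degree exponential in the
ratio of their Lipschitz constant to their decay rate. Qualitative
obstructions to convex CLFs are given in \cite{JS}. We know of no earlier
bound of this kind for saturated integrator chains, where the feedback is free
to be chosen together with the CLF.

In this paper, we show that the doubling is unavoidable for CLFs with convex
sublevel sets. Specifically: (i) the least degree of a global piecewise
polynomial CLF with convex sublevel sets is $2^{n-1}$ for $n\ge 2$ integrators
with bounded input, and six for the AMB; (ii) for three integrators and
polyhedral pieces, the least degree is four with no convexity assumption; and
(iii) a linear system with bounded inputs has a global polynomial CLF with
convex sublevel sets if and only if it is stabilizable and its unforced
solutions are bounded. The main contributions are the lower bounds and the
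necessity part of (iii). The matching constructions adapt the forwarding
method of \cite{MP96,MQMG} and a Lyapunov function from \cite{LCS}.

Section \ref{model} defines the systems and function classes. Section
\ref{prelim} contains three lemmas, the first of which removes one integrator
from a CLF. Section \ref{main} proves (i)--(iii), Section \ref{example} gives
the explicit AMB design, and Section \ref{concl} concludes.

\section{Model and Problem Statement\label{model}}

The AMB model used in \cite{TA,MQMG} is
\begin{equation}
\dot x_1=x_2,\quad \dot x_2=\beta_0x_3+\beta_1x_3|x_3|,\quad \dot x_3=u,
\qquad |u|\le\bar u, \label{amb}
\end{equation}
where $x_1$ is the rotor position, $x_2$ its velocity, $x_3$ the generalized
control flux, and $u$ the voltage per coil turn. Here $\bar u,\beta_1>0$, and
$\beta_0\ge0$ is proportional to the effective bias flux. We treat (\ref{amb})
and the integrator chains together by studying
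\begin{equation}
\dot x_i=h_i(x_{i+1})\ \ (1\le i<n),\quad \dot x_n=u,\qquad |u|\le\bar u,
\label{chain}
\end{equation}
where $h_i(s)=\alpha_is+\gamma_is|s|^{p_i-1}$, with $\alpha_i\ge0$,
$\gamma_i>0$, and integers $p_i\ge1$. We set
\begin{equation}
D_*=\prod_{i=1}^{n-1}(1+p_i). \label{Dstar}
\end{equation}
Thus $D_*=2^{n-1}$ for the integrator chain, in which $h_i(s)=s$, and $D_*=6$
for (\ref{amb}).

A \textit{CLF} for a system $\dot x=F(x,u)$ is a continuous, positive
definite, radially unbounded function $V$ such that for every $x\ne0$, some
$u$ satisfying the input constraint gives
\begin{equation}
\liminf_{\tau\downarrow0}\frac{V(x+\tau F(x,u))-V(x)}{\tau}<0. \label{dini}
\end{equation}
Where $V$ is differentiable, this says $\nabla V(x)\cdot F(x,u)<0$. In
particular, all of our CLFs are global and respect the input bound.

A continuous function $V:\R^N\to\R$ is \textit{piecewise polynomial} of degree
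at most $D$ if there is a finite set $\mathcal P$ of polynomials of total
degree at most $D$ with $V(x)\in\{P(x):P\in\mathcal P\}$ for all $x$. The
pieces may be curved, so maxima and minima of polynomials are included. We
call $V$ a \textit{spline} if $\R^N$ is covered by finitely many closed convex
polyhedra, on each of which $V$ equals one member of $\mathcal P$. We call $V$
\textit{quasiconvex} if its sublevel sets are convex. Our goal is to find the
least degree of a quasiconvex piecewise polynomial CLF for (\ref{chain}).

Since the sets $\{V=P\}$ are closed, we have the following fact.
\begin{itemize}
\item[(S)] If no two members of $\mathcal P$ agree at any point of a connected
set, then $V$ equals one member of $\mathcal P$ throughout that set.
\end{itemize}
It follows that $V$ is locally a polynomial outside a null set. Applied to the
restriction of $V$ to a line, (S) also shows that $V$ is eventually a
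polynomial along every ray.

We write $\sigma(s)=\max\{-1,\min\{1,s\}\}$ and $\phi(s)=\int_0^s\sigma$. The
letters $c$ and $C$ denote positive constants that may change from line to
line, and $e_1,e_2,\dots$ are the coordinate vectors.

\section{Preliminary Results\label{prelim}}

If $V$ is piecewise polynomial and $V(te_1)\to+\infty$ as $t\to+\infty$, then
$V(te_1)\sim at^m$ for some $a>0$ and some integer $m\ge1$. We call $m$ the
\textit{axial degree} of $V$. Our first lemma describes the sublevel sets far
out along this axis. It does not involve the dynamics.

\begin{lemma}
\rm\label{reduce}
Let $V:\R\times\R^{N-1}\to\R$ be piecewise polynomial and quasiconvex, with
$V(t,0)\sim at^m$ as $t\to+\infty$, where $a>0$ and $m\ge1$. Then the limit
\begin{equation}
\ell(y)=\lim_{t\to+\infty}\frac{V(t,y)-V(t,0)}{mat^{m-1}} \label{ell}
\end{equation}
exists and is finite for every $y$, and the following hold.
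\begin{itemize}
\item[(a)] The function $\ell$ is convex and piecewise polynomial.
\item[(b)] Almost every $y$ has a neighborhood $Y$ such that $V$ is a
polynomial on some set $(T,\infty)\times Y$, and
$\nabla V(t,y)/(mat^{m-1})\to(1,\nabla\ell(y))$ as $t\to+\infty$.
\item[(c)] If $V(x)\le C(1+|x|)^D$ for all $x$, then
$\ell(y)\le C'(1+|y|)^{D/m}$ for some $C'$ and all $y$.
\item[(d)] If $V$ is a polynomial and $m$ is even, then $\ell$ is affine.
\end{itemize}
\end{lemma}

\begin{remark}
\rm
Counting degrees in (\ref{ell}) only lowers the degree by $m-1$. Part (c) says
that the growth exponent is \textit{divided} by $m$, and this produces the
product in (\ref{Dstar}). Its proof uses the classical Newton polygon device
of comparing monomials along the curves $s=t^\eta$.
\end{remark}

\begin{proof}
For $0<\theta<1$ and any $y,y'$, quasiconvexity gives
\begin{equation}
V(t,y)\le\max\left\{V\Big(\frac t{1-\theta},y'\Big),\,
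V\Big(0,y'+\frac{y-y'}\theta\Big)\right\}. \label{qc}
\end{equation}
Taking $y'=0$ gives $\limsup V(t,y)/t^m\le a(1-\theta)^{-m}$. Exchanging the
roles of $0$ and $y$ gives $\liminf V(t,y)/t^m\ge a(1-\theta)^m$. Hence
$V(t,y)/t^m\to a$ for every $y$. Since $V(\cdot,y)$ eventually equals
$P(\cdot,y)$ for some $P\in\mathcal P$, the limit (\ref{ell}) exists, and for
large $t$,
\begin{equation}
V(t,y)=at^m+\big(b+ma\,\ell(y)\big)t^{m-1}+\mbox{lower powers of }t,
\label{expand}
\end{equation}
where $b$ does not depend on $y$.

(a) By (\ref{expand}), the quasiconvex functions
$(\tau,y)\mapsto(V(t+\tau,y)-V(t,0))/(mat^{m-1})$ converge pointwise to
$\tau+\ell(y)$, which is therefore quasiconvex. Its zero sublevel set is a
reflection of the epigraph of $\ell$. Thus $\ell$ is convex, and so
continuous. At each $y$, the number $b+ma\,\ell(y)$ is the coefficient of
$t^{m-1}$ in one of the $P(t,y)$, so $\ell$ is piecewise polynomial.

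(b) For distinct $P,P'\in\mathcal P$, the leading coefficient of $P-P'$ as a
polynomial in $t$ is a nonzero polynomial in $y$. At almost every $y$, none of
these coefficients vanishes. Then no difference $P-P'$ vanishes on
$(T,\infty)\times Y$, for a small ball $Y$ about $y$ and a large $T$. By (S),
$V$ is one polynomial there, and we can differentiate (\ref{expand}) term by
term.

(c) Each $y$ is a convex combination of the points $\pm\|y\|_1e_i$, so it
suffices to bound $\ell(se)$ as $s\to+\infty$ for a fixed unit vector $e$.
Since $\ell(se)$ is eventually a polynomial, it is either bounded above or
asymptotic to $cs^j$ for an integer $j\ge1$. In the second case we must show
that $j\le D/m$.

The function $G(t,s)=V(t,se)-V(t,0)$ is piecewise polynomial, say with family
$\mathcal Q$. Let $0<\eta<m/D$. Then $V(0,t^\eta e/\theta)\le o(t^m)$ for each
fixed $\theta$. Using (\ref{qc}) with $y'=0$ and letting $\theta\to0$, we get
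\begin{equation}
\limsup_{t\to+\infty}\,G(t,t^\eta)/t^m\le0. \label{upper}
\end{equation}

Give the monomial $t^is^k$ the weight $i+k\eta$. Choose
$0=\eta_0<\dots<\eta_r=m/D$ so that the monomials occurring in $\mathcal Q$
have distinct weights for all $\eta$ in each interval
$J_\nu=(\eta_{\nu-1},\eta_\nu)$. Their order by weight is then constant on
$J_\nu$. Let $\eta\le\eta'$ lie in $J_\nu$. For large $T$, each nonzero
difference of members of $\mathcal Q$ is dominated by its top monomial on the
connected set $\{t\ge T,\ t^\eta\le s\le t^{\eta'}\}$. By (S), there is one
$Q_\nu\in\mathcal Q$ such that, for every $\eta\in J_\nu$, we have
$G(t,t^\eta)=Q_\nu(t,t^\eta)$ for large $t$.

We claim that $Q_\nu\neq0$, that its top monomial $t^{i_\nu}s^{k_\nu}$ on
$J_\nu$ has a positive coefficient, and that
\begin{equation}
m-1+j\eta\ \le\ i_\nu+k_\nu\eta\ <\ m\qquad\forall\eta\in J_\nu.
\label{claim}
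\end{equation}
The right inequality follows from (\ref{upper}) once the coefficient is known
to be positive. We prove the rest by induction on $\nu$.
\begin{enumerate}
\item $\nu=1$. On $J_1$ the order is lexicographic, first by $i$ and then by
$k$. Fix $\eta\in J_1$ and consider the set $\{t\ge T,\ S\le s\le t^\eta\}$,
where $T^\eta\ge S\ge 1$. There the ratio of a lower monomial to a higher one
is either at most $1/S$ or bounded by a negative power of $t$. For large $S$
and $T$, (S) therefore gives $G=Q_1$ on this set. Fixing $s\ge S$ and letting
$t\to+\infty$, we get $Q_1(t,s)/t^{m-1}\to ma\,\ell(se)$. Hence the top
monomial of $Q_1$ is $t^{m-1}s^j$, with a positive coefficient.

\item From $\nu$ to $\nu+1$. Let $\eta\in J_\nu$ and $\eta'\in J_{\nu+1}$. For
large $t$, the quasiconvex function $G(t,\cdot)$ vanishes at $0$ and is
positive at $t^\eta$. Hence
\[
G(t,t^{\eta'})\ge G(t,t^\eta)\ge ct^{m-1+j\eta}.
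\]
Thus $Q_{\nu+1}$ has a positive top coefficient, and
$i_{\nu+1}+k_{\nu+1}\eta'\ge m-1+j\eta$. Letting $\eta,\eta'\to\eta_\nu$ gives
\begin{equation}
i_{\nu+1}+k_{\nu+1}\eta_\nu\ge m-1+j\eta_\nu. \label{break}
\end{equation}
By (\ref{upper}), the integer $i_{\nu+1}$ is at most $m-1$. So (\ref{break})
forces $k_{\nu+1}\ge j$, and (\ref{break}) remains true when $\eta_\nu$ is
replaced by any larger number.
\end{enumerate}
This proves the claim. Letting $\eta\to m/D$ in (\ref{claim}) with $\nu=r$
gives $j\le D/m$.

(d) The function $V(-t,y)$ also satisfies our hypotheses. By (\ref{expand}),
its limit (\ref{ell}) is $-\ell$. Both $\ell$ and $-\ell$ are then convex by
(a).
\end{proof}

The next lemma shows that $\ell$ inherits a Lyapunov inequality for the
shortened chain. It allows extra states, and bounded inputs in all directions.

\begin{lemma}
\rm\label{lower}
Let $N\ge n\ge1$, and let $f:\R^N\to\R^N$ be continuous, with
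$f_i(x)=h_i(x_{i+1})$ for $i<n$ and with $f_n,\dots,f_N$ independent of
$x_1,\dots,x_n$. Let $V$ be as in Lemma \ref{reduce}, with
$V(x)\le C(1+|x|)^D$. Assume that, for some constants $M,R\ge0$,
\begin{equation}
\nabla V(x)\cdot f(x)\le M|\nabla V(x)|\quad
\mbox{for almost every $x$ with }x_1\ge R. \label{weak}
\end{equation}
Then $D\ge mD_*$. Also, if $n\ge2$, then $\ell$ is not affine.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$ the assertion is $D\ge m$, which is clear.
Let $n\ge2$, and write $y=(s,w)$ with $s=x_2$. The vector
$\tilde f=(f_2,\dots,f_N)$ depends only on $w$. On the sets
$(T,\infty)\times Y$ of Lemma \ref{reduce}(b) with $T\ge R$, inequality
(\ref{weak}) holds everywhere, by continuity. Dividing it by $mat^{m-1}$ and
letting $t\to+\infty$ gives
\begin{equation}
h_1(s)+\nabla\ell(s,w)\cdot\tilde f(w)\le M+M|\nabla\ell(s,w)|
\quad\mbox{for almost every }(s,w). \label{inherit}
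\end{equation}

Since $\ell$ is convex, we can choose $L$ so that $\ell(s,0)+Ls\to+\infty$ as
$s\to+\infty$. Let $m'$ be the axial degree of $\ell(s,w)+Ls$. Lemma
\ref{reduce}(b), applied to this function, gives
$|\nabla\ell(s,w)|=O(s^{m'-1})$ for almost every $w$. On the other hand, for
almost every $w$, (\ref{inherit}) gives
\[
\gamma_1s^{p_1}\le M+\big(M+|\tilde f(w)|\big)|\nabla\ell(s,w)|
\quad\mbox{for almost every }s>0.
\]
Therefore $m'\ge1+p_1\ge2$. It follows that $\ell$ itself tends to $+\infty$
along the $s$-axis and has axial degree $m'$. In particular, it is not affine.

For large $s$ we have $h_1(s)\ge M$. So (\ref{inherit}) shows that $\ell$
satisfies (\ref{weak}) for $\tilde f$, whose chain has length $n-1$. By Lemma
\ref{reduce}(a),(c) and the induction hypothesis,
\[
\frac Dm\ \ge\ m'\prod_{i=2}^{n-1}(1+p_i)\ \ge\ D_*,
\]
as required.
\end{proof}

Our last lemma takes the place of convexity when the degree is at most three.
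Let $\Omega_K=\{(t,s):s\ge K,\ t\ge Ks\}$.

\begin{lemma}
\rm\label{cubic}
Let $G:\R^2\to[0,\infty)$ be a radially unbounded spline of degree at most
three. Then there are $c,K,L>0$ such that:
\begin{itemize}
\item[(a)] either $G$ is affine on $\Omega_K$, or $G(t,s)\ge cs^2$ on
$\Omega_K$;
\item[(b)] $G(t,s)\ge ct$ whenever $t\ge L(1+|s|)$.
\end{itemize}
\end{lemma}

\begin{proof}
For large $K$, each affine function defining the polyhedra has a constant sign
on $\Omega_K$, so $G$ is one polynomial there. Write its monomials as
$t^is^k=\lambda^is^d$, where $\lambda=t/s\ge K$ and $d=i+k$. Order the pairs
$(i,d)$ componentwise. Since $0\le i\le d\le3$, no three pairs are mutually
incomparable: $i_1<i_2<i_3$ and $d_1>d_2>d_3$ would give $d_1\ge4$. So $G$ has
at most two maximal monomials, and each other monomial is at most $1/K$ times
a maximal one on $\Omega_K$. If there are two, then one dominates the other as
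$\lambda\to\infty$, and the reverse holds as $s\to\infty$. Since $G\ge0$, the
maximal monomials have positive coefficients in all cases. After enlarging
$K$, we get
\begin{equation}
G(t,s)\ge c\,t^is^k\mbox{ on }\Omega_K,\mbox{ for every monomial $t^is^k$
of }G|_{\Omega_K}. \label{mono}
\end{equation}
This proves (a).

By radial unboundedness, some monomial in (\ref{mono}) has $i\ge1$, so
$G\ge ct$ on $\Omega_K$. The same argument applies to $G(t,-s)$. To prove (b),
it remains to exclude a sequence with $t_\nu\to+\infty$, $s_\nu\to s_*\in\R$,
and $G(t_\nu,s_\nu)/t_\nu\to0$.

We may assume that such a sequence lies in one polyhedron, on which
$G=q_3t^3+q_2(s)t^2+q_1(s)t+q_0(s)$. This polyhedron has the recession
direction $(1,0)$, and its projection on the $s$-axis is closed. Hence it
contains a ray in this direction at each $s_\nu$ and at $s_*$. Along these rays
$G\to+\infty$. Together with $G(t_\nu,s_\nu)/t_\nu\to0$, this gives in turn
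$q_3=0$, $q_2(s_\nu)\ge0$, $q_2(s_*)=0$, and $q_1(s_*)>0$. But then
$\liminf G(t_\nu,s_\nu)/t_\nu\ge q_1(s_*)>0$, a contradiction.
\end{proof}

\section{Main Results\label{main}}

We can now solve the problem posed in Section \ref{model}.

\begin{theorem}
\rm\label{mainthm}
Let $n\ge2$ and $\bar u>0$.
\begin{itemize}
\item[(a)] Every quasiconvex piecewise polynomial CLF for (\ref{chain}) has
degree at least $D_*$, and no such CLF is a single polynomial.
\item[(b)] Suppose that $h_i'(0)>0$ for all $i$, or that the system is
(\ref{amb}) with any $\beta_0\ge0$. Then there is a convex $C^1$ spline CLF of
degree $D_*$. Its derivative is negative definite under a locally Lipschitz
feedback bounded by $\bar u$, which therefore renders the origin GAS.
\end{itemize}
In particular, the least degree of a quasiconvex piecewise polynomial CLF is
$2^{n-1}$ for $n$ integrators and six for the AMB.
\end{theorem}

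\begin{proof}
(a) Such a CLF satisfies (\ref{weak}) with $N=n$, $f_n=0$, and $M=\bar u$. The
bound follows from Lemma \ref{lower}, since $m\ge1$. If $V$ were a polynomial,
then $m$ would be even because $V\ge0$. By Lemma \ref{reduce}(d), $\ell$ would
be affine, contrary to Lemma \ref{lower}.

(b) The AMB with arbitrary $\beta_0\ge0$ is treated in Section \ref{example},
so assume that $h_i'(0)>0$ for all $i$. We use forwarding \cite{MP96,MQMG} and
keep track of the degree. Set $\omega(x)=\min\{1,|x|^2\}$. By induction on
$n\ge1$, we construct for every $\bar u>0$ a positive definite, radially
unbounded, convex $C^1$ spline $V$ and a locally Lipschitz feedback $\mu$ with
$|\mu|\le\bar u$, such that:
\begin{enumerate}
\item[(P1)] $\dot V\le-c\,\omega(x)$ when $u=\mu(x)$;
\item[(P2)] near $0$, both $\nabla V$ and $\mu$ are linear up to $O(|x|^2)$,
and the coefficient of $x_1$ in $\mu$ is negative;
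\item[(P3)] $|x_1|+\sum_{i<n}|h_i(x_{i+1})|\le C(1+V)$;
\item[(P4)] $V$ has degree at most $D_*$ if $n\ge2$.
\end{enumerate}
For $n=1$, take $V=\phi(x_1)$ and $\mu=-\bar u\sigma(x_1)$.

Let $n\ge2$, $y=(x_2,\dots,x_n)$, and $p=p_1$. Let $U(y)$ and
$\mu_0(y)=-\sum_{j\ge2}\kappa_jx_j+O(|y|^2)$ be the pair constructed for the
$y$-subsystem with the bound $\bar u/2$. Since $\kappa_2>0$, the variable
\[
z=x_n+\sum_{j=2}^n\frac{\kappa_j}{h_{j-1}'(0)}\,x_{j-1}
\]
makes $(z,y)$ a linear coordinate system. With $u=\mu_0(y)+v$, we have
$\dot z=v+r(y)$, where
\[
r(y)=\mu_0(y)+\sum_{j=2}^n\frac{\kappa_j}{h_{j-1}'(0)}\,h_{j-1}(x_j).
\]
The linear terms of $r$ cancel at the origin. Together with (P3) for $U$, this
gives
\begin{equation}
|r(y)|\le C\,\omega(y)(1+U(y))^p. \label{rbound}
\end{equation}
Define
\[
W(y)=\int_0^{x_2}h_1(s)\,ds\ \mbox{ if }n=2,\qquad
W(y)=(1+U(y))^{p+1}-1\ \mbox{ if }n\ge3.
\]
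In both cases $W$ is a positive definite, radially unbounded, convex $C^1$
spline of degree at most $D_*$, and $(1+U)^p\le C(1+W)$. When $v=0$, we also
have $\dot W\le-c\,\omega(y)(1+U)^p$. For $n\ge3$ this follows from (P1), and
for $n=2$ it follows from $\dot W=-\frac{\bar u}2h_1(x_2)\sigma(x_2)$.

Now set
\[
V=\phi(z)+KW(y),\qquad
g=\frac{\partial V}{\partial x_n}=\sigma(z)+K\frac{\partial W}{\partial x_n},
\qquad \mu=\mu_0-\frac{\bar u}2\sigma(g).
\]
By (\ref{rbound}), a large constant $K$ gives
\[
\dot V\le-\omega(y)-\frac{\bar u}2\,g\sigma(g).
\]
This proves (P1) where $|y|\ge1$. Where $|y|\le1$, we have
$|\sigma(z)|\le|\sigma(g)|+C|y|$, so
$\omega(x)\le C(\sigma^2(z)+|y|^2)\le C(g\sigma(g)+\omega(y))$, and (P1) holds
again. Property (P2) follows from the formulas, the coefficient of $x_1$ in
$\mu$ being $-\bar u\kappa_2/(2h_1'(0))$. A radially unbounded convex function
grows at least linearly, and
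$\sum_{i<n}|h_i(x_{i+1})|\le C(1+U)^p\le C(1+V)$, which gives (P3). Property
(P4) holds because $\phi$ has degree $2\le D_*$. Finally, the gradient of a
$C^1$ spline is locally Lipschitz, and hence so is $\mu$. By part (a), the
degree of $V$ is exactly $D_*$.
\end{proof}

\begin{remark}
\rm
Lemma \ref{lower} is sharp for every axial degree $m$, as the $m$th powers of
the CLFs above show. For instance, a quasiconvex piecewise polynomial CLF for
$n$ integrators that satisfies $V\ge c|x|^2$ has degree at least $2^n$. More
actuators do not help. In real Jordan coordinates, Lemma \ref{lower} gives the
lower bound $2^{n-1}$ for every linear system $\dot x=Ax+Bu$ with bounded
inputs such that $A$ has a Jordan block of size $n$ at zero, even if $B=I$.
\end{remark}

\begin{remark}
\rm
There is a related obstruction that no increase in degree can remove. Let $V$
be a quasiconvex piecewise polynomial CLF for $n$ integrators, and let $D$ be
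its largest eventual degree along the $2n$ coordinate half-axes. Quasiconvexity
gives $V\le C(1+|x|)^D$, while $\max_{|x|\le R}V\ge cR^D$ for large $R$. A
sublevel set containing the ball $|x|\le R$ therefore contains a point $te_1$
with
\[
t\ge cR^{D/m}\ge cR^{2^{n-1}}.
\]
In contrast, every state in that ball can be driven to the origin without
leaving the ball of radius $CR^n$. To see this, apply the symmetry
$x_i(t)\mapsto R^{n+1-i}x_i(t/R)$ to the closed-loop trajectories of Theorem
\ref{mainthm}(b) that start in the unit ball.
\end{remark}

For three integrators, the convexity assumption can be exchanged for
polyhedral pieces. As in \cite{AKP}, the proof compares the values of a
candidate function before and after a large transient.

\begin{theorem}
\rm\label{triple}
The triple integrator with $|u|\le\bar u$ has no spline CLF of degree at most
three, whether quasiconvex or not.
\end{theorem}

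\begin{proof}
Scale the state so that $\bar u=1$, and suppose that $V$ is such a CLF. By
(\ref{dini}), $\min_{|u|\le1}\zeta\cdot(x_2,x_3,u)\le0$ for every $x$ and every
proximal subgradient $\zeta$ of $V$ at $x$. By the weak decrease theorem
\cite[Ch.~4, Theorem 6.1]{CLSW}, this condition implies that every initial
state has an admissible trajectory with
\begin{equation}
V(x(t))\le V(x(0))\qquad\forall t\ge0. \label{decrease}
\end{equation}
Such a trajectory is bounded, so neither $x_2$ nor $x_3$ can stay above $1$
forever. Apply Lemma \ref{cubic}(a) to $V(x_1,x_2,1)$, and let $R$ be large.
There are two cases.
\begin{enumerate}
\item $V(x_1,x_2,1)\ge cx_2^2$ on $\Omega_K$. Start at $(0,0,R)$, where
$V=O(R^3)$, and let $T$ be the first time at which $x_3=1$. Since
$x_3(t)\ge R-t$, we have $T\ge R-1$ and $x_2(T)\ge(R^2-1)/2$. Also,
\[
x_2(T-\tau)\ge x_2(T)-\tau-\tau^2/2\ge x_2(T)/2\qquad(0\le\tau\le2K).
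\]
Since $x_2\ge0$ on $[0,T]$, integration gives $x_1(T)\ge Kx_2(T)$. Thus
$(x_1(T),x_2(T))\in\Omega_K$ and $V(x(T))\ge cR^4$, contradicting
(\ref{decrease}).

\item $V(x_1,x_2,1)$ is affine on $\Omega_K$. Start at $(KR^2,R^2,1)$, where
$V=O(R^2)$, and let $T$ be the first time at which $x_2=1$. Since
$x_2\ge R^2/2$ on $[0,R]$, we have $T>R$ and $x_1(T)\ge R^3/2$. The number
$b=-x_3(T)$ lies in $[0,T]$, and $x_2(T-\tau)\ge b\tau-\tau^2/2$ for
$0\le\tau\le b$. Since $x_2>0$ on $[0,T]$, integration gives
$x_1(T)\ge b^3/3$. Hence $x_1(T)/(1+|x_3(T)|)\to\infty$ as $R\to\infty$. Lemma
\ref{cubic}(b), applied to $V(x_1,1,x_3)$, now gives $V(x(T))\ge cR^3$. This
also contradicts (\ref{decrease}).
\end{enumerate}
Neither case can occur, so no such CLF exists.
\end{proof}

\begin{remark}
\rm
In suitable linear coordinates, the triple integrator CLF of
\cite[Lemma 1]{MQMG} is the $C^1$ quartic spline $\phi(z_1)+V_1(z_2,z_3)$,
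where
\[
V_1=4U+2U^2-\tfrac\delta2z_2z_3,\qquad U=\tfrac12z_3^2+\phi(z_2),\qquad
0<\delta\le\tfrac43.
\]
It is convex. Indeed, for $|z_2|<1$ the Hessian of $V_1$ is at least
$(4-\delta/2)I$. For $|z_2|>1$ its first diagonal entry is $4$, and its
determinant is at least $16+8z_3^2-4\delta|z_3|-\delta^2/4>0$. This CLF
therefore has the least possible degree in the classes of both Theorem
\ref{mainthm} and Theorem \ref{triple}. Note also that a quadratic or cubic
polynomial in the state and in finitely many nested hard saturations of linear
signals is a spline of degree at most three. By Theorem \ref{triple}, no such
function is a CLF for the saturated triple integrator.
\end{remark}

Finally, we identify the linear systems for which a single polynomial piece is
enough.

\begin{theorem}
\rm\label{linear}
The system $\dot x=Ax+Bu$ with $|u_j|\le\bar u$ for all $j$ has a quasiconvex
polynomial CLF if and only if $(A,B)$ is stabilizable and
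$\sup_{t\ge0}\|e^{At}\|<\infty$. In that case it has a convex polynomial CLF
of degree four.
\end{theorem}

\begin{proof}
Let $V$ be a quasiconvex polynomial CLF. Then every state can be driven
asymptotically to the origin by admissible controls. This requires $(A,B)$ to
be stabilizable and $A$ to have no eigenvalue with positive real part; see,
e.g., \cite{SSY}. It remains to exclude vectors $\zeta\ne0$ and $\zeta'$ with
$A\zeta=\mathrm i\omega\zeta$ and $A\zeta'=\mathrm i\omega\zeta'+\zeta$, where
$\omega\ge0$.

Suppose they exist. Let $T=2\pi/\omega$ if $\omega>0$, and $T=1$ otherwise.
The subspace $E=\{\mathrm{Re}(\lambda\zeta):\lambda\in\mathbb C\}$ is
$A$-invariant. Each $v\in E$ satisfies $e^{AT}v=v$ and has a real vector $y_v$
with $e^{AT}y_v=y_v+v$. Let $m\ge2$ be the degree of $V|_E$, which is even.
For a dense set of $v\in E$, the polynomial $V(tv)$ has degree $m$. For such
$v$, we apply (\ref{expand}) and Lemma \ref{reduce}(d) to
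$(t,y)\mapsto V(tv+y)$ and get
\begin{equation}
V(tv+y)=a(v)t^m+\big(b(v)+\xi(v)\cdot y\big)t^{m-1}
+\mbox{lower powers of }t. \label{affine}
\end{equation}
The coefficient of each power of $t$ in $V(tv+y)$ is a polynomial in $(v,y)$,
so (\ref{affine}) holds for all $v\in E$. Differentiating in $y$ gives
$\nabla V(tv+y)=t^{m-1}\xi(v)+O(t^{m-2})$, uniformly for bounded $(v,y)$.

Since the inputs are bounded, $\nabla V\cdot Ax\le M|\nabla V|$ for some $M$.
Fix $v$ with $a(v)>0$ and fix $\kappa>0$. Integrate this inequality along
$e^{A\tau}(tv+\kappa y_v)$ for $0\le\tau\le T$, a curve that ends at
$(t+\kappa)v+\kappa y_v$. Dividing by $t^{m-1}$ and letting $t\to+\infty$
gives
\[
\kappa\,m\,a(v)\le M\int_0^T|\xi(e^{A\tau}v)|\,d\tau.
\]
The right side does not depend on $\kappa$, which is a contradiction for large
$\kappa$.

For the converse, we use the Lyapunov function of \cite{LCS} with a fourth
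power in place of its third power. Scale $B$ so that $\bar u=1$. Choose $P>0$
with $A^\top P+PA\le0$, and set $A_c=A-BB^\top P$. If $A_c\zeta=\lambda\zeta$
with $\zeta\ne0$ and $\mathrm{Re}\,\lambda\ge0$, then the identity
\[
2(\mathrm{Re}\,\lambda)\,\zeta^*P\zeta
=\zeta^*(A^\top P+PA)\zeta-2|B^\top P\zeta|^2
\]
gives $\mathrm{Re}\,\lambda=0$, $B^\top P\zeta=0$, and
$A^\top P\zeta=-\lambda P\zeta$, contrary to stabilizability. So $A_c$ is
Hurwitz, and $A_c^\top Q+QA_c=-I$ for some $Q>0$. Let
$V=x^\top Qx+K(x^\top Px)^2$, $w=B^\top Px$, and $u=-\sigma(w)$ componentwise.
Then
\[
\dot V\le-|x|^2+2x^\top QB(w-\sigma(w))-4K(x^\top Px)\,w^\top\sigma(w).
\]
The vector $w-\sigma(w)$ vanishes near $x=0$ and has norm at most
$w^\top\sigma(w)$. Hence $\dot V\le-|x|^2$ for large $K$.
\end{proof}

\begin{remark}
\rm
Quasiconvexity cannot be dropped from Theorem \ref{linear}. For the double
integrator with $\bar u=1$, let $V=(x_1+x_2+x_2^3)^2+x_2^2$ and
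$g=\partial V/\partial x_2$. The admissible feedback
$u=-x_2/(1+3x_2^2)-\sigma(g)/2$ gives
$\dot V=-2x_2^2/(1+3x_2^2)-g\sigma(g)/2$, which is negative definite.
\end{remark}

\section{Example\label{example}}

We complete the proof of Theorem \ref{mainthm}(b) with an explicit AMB design.
It has degree six, compared with eight in \cite{MQMG}, and it allows
$\beta_0=0$.

Choose $\lambda>0$ so that $\beta=\beta_0/(\lambda\beta_1)\le1$, and let
$T=3\lambda/\bar u$. Measure $x_1$, $x_2$, $x_3$, $u$, and time in the units
$\beta_1\lambda^2T^2$, $\beta_1\lambda^2T$, $\lambda$, $\bar u/3$, and $T$,
respectively. Then (\ref{amb}) becomes
\[
\dot x_1=x_2,\quad\dot x_2=h,\quad\dot x_3=u,\qquad
h=\beta x_3+x_3|x_3|,\quad|u|\le3.
\]
Let $z_1=x_1+x_2+x_3$, $z_2=x_2+x_3$, and $\psi(s)=\int_0^s\sigma^3$. Define
\begin{gather}
E=\phi(x_2)+\tfrac\beta2x_3^2+\tfrac13|x_3|^3,\qquad
U=\phi(z_2)+5E,\qquad U_0=4\psi(z_2)+21E, \nonumber\\
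V=\phi(z_1)+U^2+54\,U_0,\qquad
u=-\sigma(x_2)-\sigma(h)-\sigma(g), \label{design}
\end{gather}
where $g=\partial V/\partial x_3$. Then $V$ is a positive definite, radially
unbounded, convex $C^1$ spline of degree six. The feedback is locally
Lipschitz and satisfies $|u|\le3$.

We first compute derivatives without the term $-\sigma(g)$. Put
\[
a=|\sigma(z_2)|,\quad b=|\sigma(x_3)|,\quad q=h\sigma(h),\quad W=a^4+q.
\]
Then $q\ge b^4$, $|h-\sigma(h)|\le q$, and $|\sigma(x_2)-\sigma(z_2)|\le2b$.
Writing $s_+=\max\{s,0\}$, we have
\[
\dot E=-q,\qquad\dot z_2=h-\sigma(h)-\sigma(x_2),\qquad
|\dot z_1|\le(|x_2|-1)_++q.
\]
The inequalities $2a^3b\le\frac34a^4+4b^4$ and $2ab\le\frac12a^2+2b^2$ give
\begin{eqnarray*}
\dot U_0&\le&4(q-a^4+2a^3b)-21q\ \le\ -W,\\
\dot U&\le&q-a^2+2ab-5q\ \le\ -\tfrac12a^2+2b^2-4b^4.
\end{eqnarray*}
We consider two cases.
\begin{enumerate}
\item $\max\{a,b\}=1$. Then $\dot U\le-1/4$. Since
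$(|x_2|-1)_+\le\phi(x_2)\le U/5$, we get $|\dot z_1|+2U\dot U\le q\le W$.

\item $\max\{a,b\}<1$. Then $|x_2|\le a+b$ and $U\le\frac{11}2a^2+10b^2$, so
\[
2U\dot U\le22a^2b^2+40b^4\le51W.
\]
Also $(a+b-1)_+\le(a+b)^4/8\le a^4+b^4\le W$. Hence
$|\dot z_1|+2U\dot U\le53W$.
\end{enumerate}
Restoring the term $-\sigma(g)$, we conclude that (\ref{design}) gives
\[
\dot V\le-W-g\sigma(g).
\]
If $W=0$, then $x_2=x_3=0$ and $g=\sigma(x_1)$. Thus $\dot V$ is negative
definite.

\section{Conclusion\label{concl}}

Among global piecewise polynomial CLFs with convex sublevel sets, the least
degree is $2^{n-1}$ for $n\ge2$ saturated integrators and six for the
voltage-limited AMB. Within this class, the doubling of the degree in
forwarding designs is forced by the plant. For three integrators, degree four
is also necessary for nonconvex CLFs with polyhedral pieces. We have not
determined the least degree without quasiconvexity for the AMB, for $n\ge4$,
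or for $n=3$ with curved pieces.

\end{document}
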